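# Resonance in Homotopic Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

### Policy Convergence, Tsallis Divergences, and Algebraic Integers

**Abstract.** Li, Lan and Zhao proved that homotopic policy mirror descent (HPMD), with the Tsallis entropy of any index $q>0$, converges in the last iterate to the optimal policy of maximal entropy. We determine how far this result extends along the Tsallis family. For every $q\le 0$ the optimality gap still decays linearly, but the selection of the maximal-entropy policy fails. Whether the policy converges at all depends on the arithmetic of $q$. If $q=0$ (the logarithmic barrier), or if $q\le -1$ is an algebraic integer, we construct a finite MDP with two actions on which exact HPMD, started from the uniform policy, does not converge. For every other index, we prove that HPMD converges on every finite MDP from every interior initial policy. Thus policy convergence holds for $q=-1/2,\,-3/2,\,-\pi$ and fails for $q=0,\,-1,\,-\sqrt2$. Both behaviors occur densely in $(-\infty,-1]$, so no growth threshold on the distance-generating function characterizes policy convergence.

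## 1 Introduction

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be a Markov decision process (MDP) with finitely many states and actions, transition kernel $\mathcal P$, cost $c$, and discount factor $\gamma\in(0,1)$. The value functions of a stationary policy $\pi$ are determined by

$$Q^\pi=c+\gamma\mathcal PV^\pi,\qquad V^\pi(s)=\langle \pi(\cdot|s),Q^\pi(s,\cdot)\rangle .$$

Write $V^*,Q^*$ for their minima over policies, and $\mathcal A^*(s)$ for the set of minimizers of $Q^*(s,\cdot)$. A policy is optimal exactly when it is supported on the sets $\mathcal A^*(s)$. A single tie therefore creates a continuum of optimal policies, and convergence of the values does not imply convergence of the policy.

Value convergence of policy mirror descent (PMD) is well understood [6, 17]. To obtain convergence of the policy, Li, Lan and Zhao [10] introduced the homotopic variant

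$$\pi_{k+1}(\cdot|s)=\operatorname*{argmin}_{p\in\Delta_{\mathcal A}}\ \eta_k\big[\langle Q^{\pi_k}(s,\cdot),p\rangle+\tau_k w(p)\big]+D^p_{\pi_k}(s).\tag{1.1}$$

Here $w(p)=\sum_i v(p_i)$, and $D^p_{\pi_k}(s)$ is the Bregman divergence of $w$ between $p$ and $\pi_k(\cdot|s)$. For general $v$ they use the schedule

$$\eta_k=\gamma^{-2(k+1)},\qquad 1+\eta_k\tau_k=1/\gamma,\tag{1.2}$$

which we keep throughout. The main theorem of [10, Section 4] gives $\pi_k\to\pi_U^*$, where $\pi^*_U(\cdot|s)$ is uniform on $\mathcal A^*(s)$. Apart from convexity and differentiability, it requires $v(0)<\infty$ and the tail condition $x\,\nabla v^*(-x)\to0$ as $x\to\infty$, where $v^*$ is the conjugate of $v$ restricted to $\mathbb R_+$.

Later work has concentrated on unregularized PMD. Lin and Zhang [11] treated smooth distance-generating functions. W. Li and Wei [8] proved policy convergence, with constant stepsizes, for decomposable Legendre functions that are finite on the simplex. They also found a counterexample [9], which uses a non-decomposable function containing an oscillating trigonometric term. Counterexamples with specially constructed geometry are known in convex optimization as well [2]. In continuous time, Müller and Cayci [13] characterized the implicit bias of natural policy gradient flows, and Müller and Montúfar [14] obtained rates for a family of state-action geometries that includes barriers.

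These results leave open what HPMD does once the hypotheses of [10] are dropped. The natural test is the Tsallis family

$$v_q(x)=\frac{1-x^q}{q}\quad(q<1,\ q\ne0),\qquad v_0(x)=-\log x .\tag{1.3}$$

The normalization is immaterial, since rescaling $v$ amounts to rescaling the costs. Both hypotheses of [10] hold exactly when $q>0$. The index $q=0$ gives the logarithmic barrier, which lies on the boundary of the tail condition, and $q=-1$ gives the inverse barrier.

**Summary of Contributions.** We settle the behavior of HPMD for every member of (1.3). In the table, "yes" means on every finite MDP and from every interior initial policy.

| Index | Linear value convergence | $\pi_k$ converges | $\pi_k\to\pi_U^*$ |
|---|---|---|---|
| $q>0$ (shown in [10]) | yes | yes | yes |
| $q=0$ | yes | **no** | no |
| $-1<q<0$ | yes | **yes** | no |
| $q\le-1$, an algebraic integer | yes | **no** | no |
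| $q\le-1$, not an algebraic integer | yes | **yes** | no |

First, we associate with $q$ a set $E$ of exponents, independent of the MDP, and call $q$ *resonant* if $0\in E$. For non-resonant $q$ we expand the iterates in powers of $\tau_k$, and deduce that the policy converges to a limit that does not depend on the initialization.

Second, we show that the resonant indices are exactly $0$ and the algebraic integers $q\le-1$.

Third, for each resonant index and each discount factor close enough to one, we construct an MDP on which the policy does not converge. Unlike in [9], the distance-generating function is standard and decomposable, and the oscillation is produced by feedback through the MDP.

Finally, we deduce that the number of iterations needed to approach the limiting policy is unbounded over every subinterval of indices in $(-\infty,-1]$, already on a single MDP.

To our knowledge, no earlier result relates the convergence of a policy optimization method to the arithmetic of one of its parameters.

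**A Preview.** Put $t_k=1/\tau_k$ and $\alpha=-q/(1-q)$. HPMD compares actions through the scaled values $t_kQ^{\pi_k}$. An action whose scaled disadvantage is of order $t_k^{\ell}$ keeps enough probability to add a loss of order $t_k^{\alpha\ell}$ to the scaled value of its state. For $q>0$ this loss vanishes. For $q<0$ it diverges and breaks ties at other states, where it produces further losses with new exponents.

Terms with positive exponent eliminate actions, and terms with negative exponent disappear. A term with exponent exactly zero acts as a cost against which the regularization never diminishes, and it can sustain an oscillation. For $q=-3/2$, every exponent is an odd integer divided by a power of $5$, so zero never occurs. For $q=-\sqrt2$, the exponents $\alpha^3$ and $2\alpha-1$ occur, and they combine into $\alpha\cdot\alpha^3-4\big(\alpha^3-(2\alpha-1)\big)=0$.

**Organization of the Paper.** Section 2 derives a dual recursion and proves value convergence. Section 3 proves policy convergence at non-resonant indices, and Section 4 identifies the resonant ones. Section 5 constructs the counterexamples, and Section 6 discusses the scope of the results.

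### 1.1 Notation and Terminology

Throughout, $q<1$ and

$$r=1-q,\qquad u=1/r,\qquad \alpha=1-u,\qquad t_k=1/\tau_k .$$

Thus $v_q'(x)=-x^{-r}$ and $t_{k+1}=\gamma^{-2}t_k$. Initial policies have positive entries. Actions are denoted by $i,j$, and $\mathcal P^\pi$ is the state transition matrix of $\pi$. We write $\mathbb N=\{0,1,\dots\}$, $\mathbf 1$ for the all-ones vector, and $\odot$ for the entrywise product. An algebraic integer is a root of a monic polynomial with integer coefficients.

A *power sum* is a finite sum $G(t)=\sum_e g_et^e$ with real exponents $e\ge0$ and scalar or vector coefficients. Its leading term is the nonzero term of largest exponent. We set

$$\widehat G(t)=\sum_e\kappa(e)g_et^e,\qquad \kappa(e)=\frac{1-\gamma}{\gamma^{-2e}-\gamma}>0 .$$

## 2 HPMD with Tsallis Divergences

The analysis in [10] uses a bound on $w$ over the simplex, which is unavailable for $q\le0$. We work with dual variables instead.

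### 2.1 The Dual Recursion

**Lemma 1.** *Define $\theta_0(s,i)=\pi_0(i|s)^{-r}$ and*

$$\theta_{k+1}=\gamma\theta_k+(1-\gamma)\,t_kQ^{\pi_k}.\tag{2.1}$$

*Then, for all $k,s,i,j$,*

$$\pi_k(j|s)^{-r}-\pi_k(i|s)^{-r}=\theta_k(s,j)-\theta_k(s,i),\tag{2.2}$$

$$\pi_k(j|s)=\Big(\theta_k(s,j)-\min_i\theta_k(s,i)+\zeta_k(s)\Big)^{-u},\qquad 1\le\zeta_k(s)\le|\mathcal A|^r.\tag{2.3}$$

*Proof.* Since $v_q'(0+)=-\infty$, the minimizer in (1.1) is interior. Its optimality condition says that

$$(1+\eta_k\tau_k)\pi_{k+1}(j|s)^{-r}-\pi_k(j|s)^{-r}-\eta_kQ^{\pi_k}(s,j)$$

does not depend on $j$. As $\gamma\eta_k=(1-\gamma)t_k$, induction gives (2.2). For (2.3), take $i$ to be a most probable action, whose probability is at least $1/|\mathcal A|$. ∎

**Lemma 2.** *Let $G$ be a power sum and $m\ge0$. If $y_{k+1}=\gamma y_k+(1-\gamma)z_k$ and $z_k=G(t_k)+o(t_k^m)$, then $y_k=\widehat G(t_k)+o(t_k^m)$.*

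*Proof.* The definition of $\kappa$ gives $\widehat G(t_{k+1})=\gamma\widehat G(t_k)+(1-\gamma)G(t_k)$. Hence $\epsilon_k=(y_k-\widehat G(t_k))/t_k^m$ satisfies $\epsilon_{k+1}=\gamma^{1+2m}\epsilon_k+o(1)$, and tends to zero. ∎

### 2.2 Global Convergence of the Optimality Gap

The next lemma will be applied at several scales. Its proof adapts the argument of Tsitsiklis [16] for optimistic policy iteration.

**Lemma 3.** *Fix nonempty sets $A(s)\subseteq\mathcal A$, a cost $g$, and $\omega\in(0,1)$. Let $V_g^\pi,Q_g^\pi$ be the value functions for the cost $g$, and let $V_g^*$ be the optimal value when only the actions in $A(s)$ are allowed. Suppose that*

$$Z_{k+1}=(1-\omega)Z_k+\omega Q_g^{\pi_k}+o(1),$$

*that $\pi_k(j|s)\to0$ for $j\notin A(s)$, and that for some $h_k\to\infty$,*

$$\pi_k(j|s)^{-r}-\pi_k(i|s)^{-r}=h_k\big(Z_k(s,j)-Z_k(s,i)\big),\qquad i,j\in A(s).$$

*Then $V_g^{\pi_k}\to V_g^*$.*

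*Proof.* The sequence $Z_k$ is bounded. If $j\in A(s)$ and $Z_k(s,j)$ exceeds $\min_{A(s)}Z_k(s,\cdot)$ by at least $\epsilon$, then $\pi_k(j|s)\le(h_k\epsilon)^{-u}$. Therefore

$$\langle\pi_k(\cdot|s),Z_k(s,\cdot)\rangle=\min_{A(s)}Z_k(s,\cdot)+o(1).\tag{2.4}$$

Conditioning $\pi_k$ on the sets $A(s)$ changes it and its values by $o(1)$. So we may work in the restricted MDP, using only the recursion and (2.4).

Let $T^\pi$ and $T$ be the Bellman evaluation and optimality operators of that MDP, acting on $Q$-functions. By (2.4), $T^{\pi_k}Z_k=TZ_k+o(1)$. The affine map $Z\mapsto T^{\pi_k}Z-Z$ vanishes at $Q_g^{\pi_k}$, so

$$TZ_{k+1}-Z_{k+1}\le T^{\pi_k}Z_{k+1}-Z_{k+1}=(1-\omega)(TZ_k-Z_k)+o(1).$$

It follows that $T^{\pi_k}Z_k\le Z_k+o(1)$ entrywise. Iterating the monotone contraction $T^{\pi_k}$ gives

$$Q_g^*\le Q_g^{\pi_k}\le T^{\pi_k}Z_k+o(1)=TZ_k+o(1).$$

Thus $\|Q_g^{\pi_k}-Q_g^*\|_\infty\le\gamma\|Z_k-Q_g^*\|_\infty+o(1)$, and

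$$\|Z_{k+1}-Q_g^*\|_\infty\le(1-\omega+\omega\gamma)\|Z_k-Q_g^*\|_\infty+o(1).$$

So $Z_k$ and $Q_g^{\pi_k}$ both tend to $Q_g^*$, and (2.4) yields the claim. ∎

**Theorem 1 (Linear Convergence).** *For every $q<1$, every MDP and every initial policy, $\|V^{\pi_k}-V^*\|_\infty=O(\gamma^{2uk})$.*

*Proof.* Apply Lemma 3 with $A(s)=\mathcal A$, $g=c$, $h_k=\kappa(1)t_k$, $Z_k=\theta_k/h_k$ and $\omega=1-\gamma^3$. This gives $V^{\pi_k}\to V^*$. By Lemma 2, $\theta_k=\kappa(1)t_kQ^*+o(t_k)$. Hence (2.3) gives $\pi_k(j|s)=O(t_k^{-u})$ for $j\notin\mathcal A^*(s)$. So $\pi_k$ is within $O(t_k^{-u})$ of an optimal policy, and $V^\pi$ is Lipschitz in $\pi$. ∎

The implicit regularization, in contrast, stops exactly where the hypotheses of [10] do.

**Proposition 1.** *For every $q\le0$ and every $\gamma$, there is an MDP with three states on which $\pi_k\not\to\pi_U^*$.*

*Proof.* Let $s_2$ be absorbing with zero cost. At $s_1$, actions $0$ and $1$ lead to $s_2$ at costs $0$ and $1$. At $s_0$, action $0$ leads to $s_2$ and action $1$ leads to $s_1$, both at zero cost. Both actions are optimal at $s_0$. By Lemmas 1 and 2,

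$$t_k\big(Q^{\pi_k}(s_0,1)-Q^{\pi_k}(s_0,0)\big)=\gamma t_k\pi_k(1|s_1)=\gamma\kappa(1)^{-u}t_k^{\alpha}(1+o(1)).$$

Since $\alpha\ge0$, Lemma 2 shows that $\theta_k(s_0,1)-\theta_k(s_0,0)$ has a positive or infinite limit. By (2.2), $\pi_k(1|s_0)\not\to1/2$. ∎

## 3 Last-iterate Policy Convergence without Resonance

Suppose the scaled disadvantage of an action is

$$G(t)=h\Big(t^\ell+\sum_{i=1}^pb_it^{e_i}\Big),\qquad h>0,\quad 0<e_i<\ell .$$

Lemmas 1 and 2 suggest that it contributes about $G\widehat G^{-u}$ to the scaled value. For large $t$ this function has the convergent expansion

$$G\widehat G^{-u}=h^\alpha\sum_{\mathbf n\in\mathbb N^p}C_{\mathbf n}\,b^{\mathbf n}\,t^{\alpha\ell-\sum_in_i(\ell-e_i)},\tag{3.1}$$

where $C_{\mathbf n}$ is the coefficient of $z^{\mathbf n}$ in $\big(1+\sum_iz_i\big)\big(\kappa(\ell)+\sum_i\kappa(e_i)z_i\big)^{-u}$. Only finitely many terms have a nonnegative exponent, and the others sum to $o(1)$. This motivates the following definition.

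**Definition 1 (Resonance).** Let $E$ be the smallest subset of $\mathbb R$ that contains $1$ and satisfies, for every $n\ge0$,

$$\ell\in E,\ \ \ell>0,\ \ e_1,\dots,e_n\in E\cap(0,\ell)\quad\Longrightarrow\quad\alpha\ell-\sum_{i=1}^n(\ell-e_i)\in E.\tag{3.2}$$

Repetitions among the $e_i$ are allowed. The index $q$ is *resonant* if $0\in E$.

Note that $E\subset(-\infty,1]$. We write $E^+=E\cap(0,1]$.

Fix a run of HPMD. An *expansion of order $m\in[0,1]$* is an $\mathbb R^{\mathcal S}$-valued power sum $U$, with exponents in $E^+\cap[m,1]$, such that

$$R_k:=t_kV^{\pi_k}-U(t_k)=o(t_k^m).$$

Given $U$, put $X(t)=tc+\gamma\mathcal PU(t)$. Then $t_kQ^{\pi_k}=X(t_k)+\gamma\mathcal PR_k$, and Lemma 2 gives

$$\theta_k=\widehat X(t_k)+o(t_k^m).\tag{3.3}$$

Two distinct scalar power sums are strictly ordered for large $t$. Let $\underline X_s$ be the eventually smallest of the entries $X_{s,i}$, and let $A(s)=\{i:X_{s,i}=\underline X_s\}$. For $j\notin A(s)$, the power sum $G_{s,j}=X_{s,j}-\underline X_s$ has a positive leading coefficient. Denote its leading exponent by $\ell_{s,j}\ge m$. Let $\underline\ell$ be the least of these exponents, or $1$ if there are none.

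**Lemma 4.** *Suppose $0\notin E$, and let $U$ be an expansion of order $m>0$. Put $\mu=\max\{0,m-u\underline\ell\}$. Then one of the following holds.*

1. *$U$ is an expansion of order $\mu$.*
2. *There is an expansion $U+zt^{m'}$ of order $m'\in(0,m)$, with $z\in\mathbb R^{\mathcal S}$, where $m'$ is an exponent in the series (3.1) of some $G_{s,j}$.*

*The alternative, as well as $m'$ and $z$, can be chosen to depend only on $\mathcal M,q,U,m$.*

*Proof.* By (2.3) and (3.3), for $j\notin A(s)$,

$$\pi_k(j|s)=\widehat G_{s,j}(t_k)^{-u}\big(1+o(t_k^{m-\ell_{s,j}})\big)\to0 .$$

Consequently,

$$\pi_k(j|s)\,G_{s,j}(t_k)=\big(G_{s,j}\widehat G_{s,j}^{-u}\big)(t_k)+o\big(t_k^{m-u\ell_{s,j}}\big).$$

The Bellman equation for $\pi_k$ reads

$$\big(R_k-\gamma\mathcal P^{\pi_k}R_k\big)(s)=\underline X_s(t_k)-U_s(t_k)+\sum_{j\notin A(s)}\pi_k(j|s)\,G_{s,j}(t_k).$$

Insert the preceding estimate and (3.1), and keep the terms of exponent at least $\mu$. We obtain

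$$R_k-\gamma\mathcal P^{\pi_k}R_k=F(t_k)+o(t_k^\mu),\tag{3.4}$$

where the power sum $F$ is determined by $\mathcal M,q,U,m$. Its exponents belong to $E$, so they are positive. They are smaller than $m$ because $R_k=o(t_k^m)$. In particular, none of them comes from $\underline X_s-U_s$.

If $F=0$, then $R_k=o(t_k^\mu)$, which is the first alternative. Otherwise, let $gt^{m'}$ be the leading term of $F$, and regard $g\in\mathbb R^{\mathcal S}$ as a cost that does not depend on the action. By (3.4),

$$R_k/t_k^{m'}=V_g^{\pi_k}+o(1).$$

Set $h_k=\kappa(m')t_k^{m'}$ and $Z_k=g+(\theta_k-\widehat X(t_k))/h_k$. With $\omega=1-\gamma^{1+2m'}$, recursion (2.1) becomes

$$Z_{k+1}=(1-\omega)Z_k+\omega\big(g+\gamma\mathcal PR_k/t_k^{m'}\big)=(1-\omega)Z_k+\omega Q_g^{\pi_k}+o(1).$$

Since $\widehat X_{s,i}$ is the same for all $i\in A(s)$, (2.2) supplies the last hypothesis of Lemma 3. Hence $R_k/t_k^{m'}\to V_g^*$, and the second alternative holds with $z=V_g^*$. ∎

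**Theorem 2 (Last-iterate Policy Convergence).** *If $q$ is not resonant, then on every MDP the iterates $\pi_k$ converge to an optimal policy. The limit does not depend on $\pi_0$, and at each state it is uniform on a subset of $\mathcal A^*(s)$.*

*Proof.* By Theorem 1, $tV^*$ is an expansion of order $m_0=1$. Repeated use of Lemma 4 produces expansions of orders $m_0>m_1>\cdots$. We claim that order $0$ is reached after finitely many steps.

Suppose not, and let $m_\infty=\lim m_n$. Once an action $j$ has left $A(s)$, the leading term of $G_{s,j}$ never changes, because all terms added later have smaller exponents. So only finitely many values $\ell_{s,j}$ ever occur, and there is $\delta>0$ with $u\underline\ell\ge\delta$ at every step. The first alternative therefore occurs only finitely often.

At every other step,

$$m_{n+1}=\alpha\ell-\sum_i(\ell-e_i),$$

where $\ell$ is one of the $\ell_{s,j}$, and the $e_i<\ell$ belong to $\{m_0,\dots,m_n\}$. Each $e_i$ in this sum satisfies $e_i\ge m_{n+1}+u\ell>m_\infty+\delta$. Only finitely many orders exceed $m_\infty+\delta$. Thus the positive numbers $\ell-e_i$ come from a fixed finite set, and their sum is at most $1$. This leaves finitely many possible values for $m_{n+1}$, a contradiction.

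At order $0$, (3.3) reads $\theta_k=\widehat X(t_k)+o(1)$. By (2.3), $\pi_k(j|s)\to0$ for $j\notin A(s)$, and the ratio of the probabilities of any two actions in $A(s)$ tends to $1$. The sets $A(s)$ do not depend on $\pi_0$, and the limit is optimal by Theorem 1. ∎

The proof describes the limit. HPMD solves a finite sequence of auxiliary MDPs, each on the actions that survived the previous ones. This resembles the lexicographic selection by Laurent coefficients in Miller and Veinott [12], except that here the successive costs are generated by the algorithm's own suboptimal play.

## 4 The Arithmetic of Resonance

We now determine when $0\in E$. Note that $q$ is an algebraic integer exactly when $r$ is.

**Lemma 5.** *If $0\in E$, then $r=1$, or $r\ge2$ is an algebraic integer. If $r$ is a positive integer, then $0\in E$.*

*Proof.* If $r<1$, then $E=\{1,\alpha\}$ with $\alpha<0$. If $1<r<2$, then $0<\alpha<1/2$. In this case $\{\alpha^n:n\in\mathbb N\}\cup(-\infty,0)$ is closed under (3.2), since $e\le\alpha\ell$ implies $\alpha\ell-(\ell-e)\le(2\alpha-1)\ell<0$. In both cases $0\notin E$.

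For every $r$, the set $1+u\mathbb Z[u]$ is closed under (3.2). So $0\in E$ gives a relation $1+c_1u+\dots+c_nu^n=0$ with integer coefficients. Multiplying by $r^n$ shows that $r$ is an algebraic integer.

Finally, if $r$ is a positive integer, then $0=\alpha-(r-1)(1-\alpha)\in E$. ∎

It remains to treat an irrational algebraic integer $r>2$, which we fix in Sections 4.1 and 4.2. Put

$$\lambda=1/\alpha=\frac r{r-1}\in(1,2),\qquad\rho=\lambda-1=\frac1{r-1},\qquad\Lambda=\mathbb Z[\lambda]=\mathbb Z[\rho].$$

Dividing a monic equation for $r-1$ by a suitable power of $r-1$ shows that $r-1\in\Lambda$. Hence $\rho$ is a unit of $\Lambda$, $\mathbb Z[r]\subseteq\Lambda$, and $r\in\lambda\Lambda$.

### 4.1 Ratios of Exponents

For $e\in E^+$, the set $\{x:ex\in E\}$ contains $1$ and is closed under (3.2). So $E^+$ is closed under multiplication, and

$$\Gamma=\{e/e':e,e'\in E^+\}$$

is a multiplicative group containing $\alpha$. Put $\Gamma^\flat=\Gamma\cup(-\infty,0)$, and note that $0\notin\Gamma^\flat$.

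**Lemma 6.** *Suppose $0\notin E$. Then*

$$x,x_1,\dots,x_n\in\Gamma^\flat,\ \ x_i\le x\quad\Longrightarrow\quad x-\lambda\sum_i(x-x_i)\in\Gamma^\flat,\tag{4.1}$$

*and $\Gamma$ is dense in $(0,\infty)$.*

*Proof.* Since $\lambda>1$, the output of (4.1) is at most each input. So we may assume that all inputs are positive, and discard those $x_i$ that equal $x$. Write them over a common denominator, as $x=\ell/e$ and $x_i=e_i/e$ with $\ell,e_i,e\in E^+$. The output is $(\alpha\ell-\sum_i(\ell-e_i))/(\alpha e)$, and its numerator lies in $E\setminus\{0\}$. This proves (4.1).

If $\Gamma$ is not dense, then $\Gamma=g^{\mathbb Z}$ for some $g\in[\alpha,1)$. As $\alpha>1/2$, the number $1-\lambda(1-g)$ lies in $(0,1)$. By (4.1) it equals $g^n$ for some $n\ge1$, which means

$$\alpha(1+g+\dots+g^{n-1})=1 .$$

Clearly $n\ne1$. If $n=2$, then $1-\lambda(1-\alpha g)=0$, contradicting (4.1). So $n\ge3$. If $g\neq\alpha$, then $g>g^2\ge\alpha>1/2$, and the left side exceeds $1$. Hence $g=\alpha$, and $\lambda$ is a root of

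$$f(x)=x^n-x^{n-1}-\dots-x-1 .$$

This polynomial is irreducible over $\mathbb Q$, by a theorem of Brauer [4]. Thus $\lambda-1$ has norm $\pm f(1)=\pm(n-1)$. Its inverse $r-1$ then has norm $\pm1/(n-1)\notin\mathbb Z$, which is impossible for an algebraic integer. ∎

### 4.2 One-sided Extrapolation

Density alone does not produce the exact value $0$, so we need to know which numbers can be reached exactly. Let $K$ be the smallest set of reals that contains $0$ and $1$ and satisfies

$$z,z_1,\dots,z_n\in K,\ \ z_i\ge z\quad\Longrightarrow\quad z+\lambda\sum_i(z_i-z)\in K.\tag{4.2}$$

Let $M\subseteq\Lambda\cap[0,\infty)$ be the set of finite sums of elements of $K$. Sets closed under the related two-sided operation $(z,z')\mapsto z+\lambda(z'-z)$ were studied by Pinch [15] and by Fenner, Green and Homer [5], who connect their discreteness to Pisot-type numbers. Our argument also uses a Pisot number.

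**Lemma 7.** *There is $C<\infty$ such that $\Lambda\cap(C,\infty)\subseteq M$.*

*Proof.* Rule (4.2) commutes with increasing affine maps, so

$$x+(y-x)K\subseteq K\qquad\text{whenever }x<y\text{ belong to }K.\tag{4.3}$$

Taking $z=0$ in (4.2) gives $\lambda M\subseteq K$. Hence $M$ contains all powers of $\lambda$, and $M-M=\Lambda$. For $m<m'$ in $M$, apply (4.3) to $\lambda m<\lambda m'$ and use $\lambda M\subseteq K$. This shows:

$$\text{for each positive }d\in\lambda^2\Lambda\text{ there is }x_d\in M\text{ with }x_d+dM\subseteq M.\tag{4.4}$$

*Step 1: a contraction of $K$ whose slope is a unit.* By (4.4) with $d=\lambda^2$ and $d=\lambda^2\rho$, the additive monoid $\rho M-M$ contains a coset of $\lambda^2\rho\Lambda=\lambda^2\Lambda$ in $\Lambda$. The group $\Lambda/\lambda^2\Lambda$ is torsion. Adding this coset to itself suitably often gives $\lambda^2\Lambda\subseteq\rho M-M$.

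Dirichlet's unit theorem for orders [3, Chapter 2] states that the logarithmic embedding maps the units of $\mathbb Z[r]$ onto a full lattice in the trace-zero hyperplane. The field $\mathbb Q(r)$ is real and differs from $\mathbb Q$, so it has at least two archimedean places. Hence $\mathbb Z[r]$ has a unit $\varpi>1$ whose images under all other embeddings have modulus less than $1$.

The ring $\mathbb Z[r]/(r^3)$ is finite. After replacing $\varpi$ by a power, we may therefore assume that $\varpi^{-1}\in1+r^3\mathbb Z[r]\subseteq1+\lambda^3\Lambda$. Then

$$\varpi^{-1}=(1+\lambda\rho m')-\lambda m\qquad\text{for some }m,m'\in M .$$

Here $\lambda m\in K$. Also $1+\lambda\rho m'\in K$, by (4.3) applied to $1<\lambda$. One more application of (4.3) gives

$$\lambda m+\varpi^{-1}K\subseteq K.\tag{4.5}$$

*Step 2: running the contraction backwards.* Let $p=m/(1-\varpi^{-1})$, and take any $T_0\in\Lambda$ with $T_0>p$. Define $T_{l+1}=\varpi(T_l-m)$, so that $T_l=p+\varpi^l(T_0-p)$. We show that $T_l\in M$ for large $l$.

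Embed $\mathbb Q(r)$ in $\mathbb R^n$, with $n=[\mathbb Q(r):\mathbb Q]$, through its archimedean places. Take the given real embedding as the first coordinate, and let $\mathbf e$ be the first basis vector. The image of $T_l$ is $\varpi^l(T_0-p)\mathbf e+O(1)$.

The image of $\mathbb Q(r)$ is dense. So there is a $\mathbb Q$-basis $d_1,\dots,d_n$ of positive elements whose cone contains $\mathbf e$ in its interior. After multiplying by a positive integer, we may assume $d_i\in\lambda^2\Lambda$. Put $H=\sum_i\mathbb Zd_i$ and $x=\sum_ix_{d_i}$. By (4.4), $x+\sum_i\mathbb Nd_i\subseteq M$.

The group $\Lambda/H$ is torsion and is generated by the image of the monoid $M$. Hence $M$ meets every coset of $H$ in $\Lambda$. All $T_l$ lie in the finitely generated group $T_0\mathbb Z[r]+m\mathbb Z[r]$, and so in finitely many cosets. We can therefore write

$$T_l=m_l+x+\sum_ic_{l,i}d_i,\qquad c_{l,i}\in\mathbb Z,$$

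with $m_l$ in a fixed finite subset of $M$. Since $\mathbf e$ is interior to the cone, every $c_{l,i}$ tends to $+\infty$ with $l$. Thus $T_l\in M$, and $\lambda T_l\in K$, for large $l$.

Now $\lambda T_{l-1}=\lambda m+\varpi^{-1}\lambda T_l$, so repeated use of (4.5) gives $\lambda T_0\in K$. Hence $M$ contains all sufficiently large elements of $\lambda\Lambda$. The lemma follows, because $\Lambda/\lambda\Lambda$ is a finite group generated by $1\in M$. ∎

### 4.3 The Resonant Indices

**Theorem 3.** *The index $q$ is resonant if and only if $q=0$, or $q\le-1$ is an algebraic integer.*

*Proof.* By Lemma 5, it suffices to derive a contradiction when $r>2$ is an irrational algebraic integer and $0\notin E$.

Call $\delta\in(0,1)$ a *gap* if $1-\delta\in\Gamma$. The map $z\mapsto1-\delta z$ carries rule (4.2) to rule (4.1), so $1-\delta K\subseteq\Gamma^\flat$ for every gap $\delta$. Applying (4.1) with $x=1$ then gives $1-\lambda(m_1\delta_1+m_2\delta_2)\in\Gamma^\flat$ for all gaps $\delta_1,\delta_2$ and all $m_1,m_2\in M$. In particular,

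$$m_1\delta_1+m_2\delta_2\neq\alpha .\tag{4.6}$$

By Lemma 6, there are arbitrarily small gaps $\delta_0$. Let $n\ge0$ be the largest integer with $g:=1-n\lambda\delta_0>\alpha$. By (4.1), $g\in\Gamma$. Hence

$$\delta_1=1-\alpha/g\le\lambda^2\delta_0,\qquad\delta_2=1-(1-\delta_0)(1-\delta_1)\le(1+\lambda^2)\delta_0$$

are gaps. The identity $\alpha=g(1-\delta_1)$ can be rewritten as $u=(1-n\lambda)\delta_1+n\lambda\delta_2$. Multiplying by $r-1\in\Lambda$ gives $\alpha=m_1\delta_1+m_2\delta_2$ with $m_1,m_2\in\Lambda$.

Choose an integer $N\ge1$ with $N\delta_1,N\delta_2\in\Lambda$. For any $z\in\Lambda$ we may replace $(m_1,m_2)$ by $(m_1+Nz\delta_2,\ m_2-Nz\delta_1)$. As $\Lambda$ is dense in $\mathbb R$, we can arrange that both products $m_i\delta_i$ exceed $\alpha/3$. If $\delta_0$ is small enough, both $m_i$ then exceed the constant of Lemma 7. So they belong to $M$, contradicting (4.6). ∎

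## 5 Failure of Policy Convergence at Resonance

In this section $q$ is resonant, so $r\ge1$. All MDPs have action set $\{0,1\}$, and $\pi_0$ is uniform.

Let $\sigma:\mathbb R\to(0,1)$ be the inverse of $x\mapsto x^{-r}-(1-x)^{-r}$. It is smooth and satisfies $\sigma(-y)=1-\sigma(y)$. Its derivative is negative and tends to zero at $\pm\infty$. By Lemma 1, $\pi_k(1|s)=\sigma(y_k(s))$, where

$$y_0=0,\qquad y_{k+1}(s)=\gamma y_k(s)+(1-\gamma)\,t_k\big(Q^{\pi_k}(s,1)-Q^{\pi_k}(s,0)\big).\tag{5.1}$$

We first convert the resonance into a scaled cost that tends to a nonzero constant. We then feed this cost into a ring of states whose only equilibrium is unstable.

### 5.1 Realizing the Resonance

A *block of depth $L$* consists of finitely many states arranged in layers $1,\dots,L$, their costs, transitions from each layer to the next, and an entry distribution on layer $1$. When a block is placed in an MDP, all state-action pairs in its last layer are given one common next-state distribution.

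The continuation then adds the same amount to both $Q$-values at any state of the block. By (5.1), the iterates inside a block depend neither on the rest of the MDP nor on the entry distribution. So we may define $\chi_k(B)$ as $t_k$ times the expected discounted cost of one passage through the block $B$ under $\pi_k$.

A *mixture* of blocks of equal depth is their disjoint union, entered with prescribed probabilities. The quantity $\chi_k$ is affine under mixtures. Let $\mathcal R_L$ be the set of sequences $(\chi_k(B^+)-\chi_k(B^-))_{k\ge0}$, where $B^+$ and $B^-$ have depth $L$. This set is convex and symmetric. It increases with $L$, since we can append layers of zero cost. Also $(ht_k)_k\in\mathcal R_1$ for every real $h$.

There is one nonlinear operation:

$$(z_k/\gamma)_k\in\mathcal R_L,\quad y_0=0,\quad y_{k+1}=\gamma y_k+(1-\gamma)z_k\quad\Longrightarrow\quad(z_k\sigma(y_k))_k\in\mathcal R_{L+1}.\tag{5.2}$$

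To see this, let $B^\pm$ realize $z_k/\gamma$. Add a root of zero cost, at which action $1$ enters $B^+$ and action $0$ enters $B^-$. Compare the resulting block with one whose root enters $B^-$ under both actions.

**Lemma 8 (Persistent Cost).** *There is $L\ge2$, depending only on $q$, such that for every $\gamma\in[0.9,1)$ there is a sequence $d_k\to1$ with $(2d_k/\gamma)_k\in\mathcal R_L$.*

*Proof.* If $q=0$, apply (5.2) to $z_k=t_k$. The output tends to $1/\kappa(1)=(1+\gamma+\gamma^2)/\gamma^2\ge2/\gamma$, and can be scaled down by convexity.

Now let $q<0$, so that $\alpha>0$. Let $\overline{\mathcal R}_L$ be the convex symmetric set of power sums $G$ such that some sequence in $\mathcal R_L$ equals $G(t_k)+o(1)$. We show, by induction on the generation of $E$, that every $e\in E\cap[0,1]$ satisfies $\mathbb R\,t^e\subseteq\overline{\mathcal R}_L$ for some $L$ independent of $\gamma$. The case $e=0$ gives the lemma.

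The claim holds for $e=1$. Suppose $e=\alpha\ell-\sum_{i=1}^pn_i(\ell-e_i)\ge0$, with distinct $e_i\in(0,\ell)$ and $n_i\ge1$, and suppose the claim holds at depth $L$ for $\ell,e_1,\dots,e_p$. By convexity, $\overline{\mathcal R}_L$ contains the linear span of the corresponding powers. So (5.2) applies to a sequence $z_k=G(t_k)+o(1)$, where $G=h(t^\ell+\sum_ib_it^{e_i})$ with arbitrary $h>0$ and $b\in\mathbb R^p$. By Lemma 2 and (2.3), the output is

$$z_k\sigma(y_k)=(G\widehat G^{-u})(t_k)+O(t_k^{-u\ell}).$$

Hence the part of (3.1) with nonnegative exponents belongs to $\overline{\mathcal R}_{L+1}$. This part is $h^\alpha$ times a polynomial in $b$. By interpolation, the coefficient of $b^{\mathbf n}$ is a fixed linear combination of finitely many values of that polynomial. Convexity and symmetry give $c_0h^\alpha C_{\mathbf n}t^e\in\overline{\mathcal R}_{L+1}$, with $c_0>0$ independent of $h$. Letting $h\to\infty$ completes the induction, provided that $C_{\mathbf n}\ne0$.

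For $p=0$ the coefficient is $\kappa(\ell)^{-u}$. Otherwise, put $N=\sum_in_i$ and $\nu_i=\kappa(e_i)/\kappa(\ell)$. The binomial series gives

$$C_{\mathbf n}=\kappa(\ell)^{-u}\binom{-u}{N-1}(N-1)!\prod_i\frac{\nu_i^{n_i}}{n_i!}\cdot\Big[\alpha-\sum_in_i\big(1-\nu_i^{-1}\big)\Big].$$

Only the bracket could vanish. Let $\epsilon=\log(1/\gamma)<1/6$. Since $1-\exp(-x)\ge x/(1+x)$ and $\ell\le1$, we have

$$1-\gamma^{1+2\ell}>\tfrac23(1+2\ell)\epsilon\ge2\ell\epsilon,\qquad\text{and so}\qquad1-\nu_i^{-1}=\frac{1-\gamma^{2(\ell-e_i)}}{1-\gamma^{1+2\ell}}<\frac{\ell-e_i}{\ell}.$$

The bracket therefore exceeds $e/\ell\ge0$. ∎

The uniform initial policy would preserve the symmetry of a ring. We break the symmetry with a cost that is felt almost only at iteration $0$.

**Lemma 9 (Pulse).** *For any $\gamma\in(0,1)$ and $\epsilon,R>0$, there is a sequence $\xi$ with $\xi_0=1$, $|\xi_k|\le\epsilon^k$ for all $k$, and $R\xi\in\mathcal R_2$.*

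*Proof.* Applying (5.2) to $z_k=ht_k$ shows that $(ht_k\sigma(h\varrho_k))_k\in\mathcal R_2$ for all $h>0$. Here $\varrho_k$ does not depend on $h$, $\varrho_0=0$, and $\varrho_k\ge(1-\gamma)t_{k-1}$ for $k\ge1$.

For $y>0$, the value $x=\sigma(y)$ solves $x=y^{-u}(1+y^{-1}(1-x)^{-r})^{-u}$. By the implicit function theorem, it is an analytic function of $(y^{-u},y^{-1})$ near the origin, where it vanishes. So for any $N$, and up to an error $O(y^{-N})$, $\sigma(y)$ is a finite combination of powers $y^{-e}$ with $0<e<N$.

For each of these powers, apply the Richardson extrapolation step $f(y)\mapsto(f(y)-2^ef(2y))/(1-2^e)$. Starting from $\sigma$, we obtain a finite sum $f(y)=\sum_lc_l\sigma(2^ly)$ with $f(0)=1$ and $f(y)=O(y^{-N})$. By convexity and symmetry, $(c'ht_kf(h\varrho_k))_k\in\mathcal R_2$ for some $c'>0$ independent of $h$.

Put $\xi_k=(t_k/t_0)f(h\varrho_k)$. Then $\xi_0=1$, and $|\xi_k|\le C_Nh^{-N}\gamma^{2(N-1)k}$ for $k\ge1$ and large $h$. Choose $N$ with $\gamma^{2(N-1)}\le\epsilon$, and then take $h$ large. ∎

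### 5.2 An Unstable Ring

Let $P_0,P_1$ be $n\times n$ stochastic matrices and let $\beta\in(0,1)$. For $x\in[0,1]^n$, the matrix $P_x=P_0+\operatorname{diag}(x)(P_1-P_0)$ is stochastic. A scalar subscript stands for a constant vector. Given $d\in\mathbb R^n$, the system

$$W=\beta P_0W+x\odot D,\qquad D=d+\beta(P_1-P_0)W\tag{5.3}$$

has a unique solution, with $W=(I-\beta P_x)^{-1}(x\odot d)$. Write $D=H(x)d$.

The matrix $H(x)$ is smooth in $x\in[0,1]^n$. It is invertible, since $D=0$ forces $W=0$ and then $d=0$. Applying $\sigma$ entrywise, define

$$\Phi(y)=H(\sigma(y))\mathbf 1 .$$

Both $H\circ\sigma$ and $\Phi$ are bounded and have bounded derivatives on $\mathbb R^n$.

**Lemma 10.** *One can choose $n,P_0,P_1,\beta$, depending only on $q$, so that $\mathbf 1$ is the only fixed point of $\Phi$, and $\Phi'(\mathbf 1)$ has an eigenvalue with real part greater than $1$.*

*Proof.* Put $\varphi(y)=y\sigma(y)$. In terms of $x=\sigma(y)$ it equals $x^{1-r}-x(1-x)^{-r}$, which has a negative derivative in $x$ because $r\ge1$. Thus $\varphi'>0$. Since $\varphi(y)-\varphi(-y)=y$, also $\varphi'<1$.

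If $x$ and $d$ are constant vectors, then so is $W$, and $D=d$. Hence $\Phi(\mathbf 1)=\mathbf 1$. Conversely, let $\Phi(y)=y$. By the mean value theorem, $\varphi(y)=\varphi(1)\mathbf 1+g\odot(y-\mathbf 1)$ for some $g\in[0,1]^n$. Then (5.3) gives $W=\varphi(1)\mathbf 1+\beta P_gW$. So $W$ is constant, and $y=\mathbf 1$.

Let $x_*=\sigma(1)$ and $g_*=\varphi'(1)=x_*+\sigma'(1)$, so that $0<g_*<x_*<1$. Differentiating (5.3) at the fixed point gives $\Phi'(\mathbf 1)=\beta(g_*-x_*)(P_1-P_0)(I-\beta P_{x_*})^{-1}$. Equivalently,

$$I-\Phi'(\mathbf 1)=(I-\beta P_{g_*})(I-\beta P_{x_*})^{-1}.\tag{5.4}$$

Choose positive integers $n_0,n_1$ with $g_*<n_0/(n_0+n_1)<x_*$. On the ring $\mathbb Z/n\mathbb Z$, let $P_1$ move from $s$ to $s+n_1$, and let $P_0$ move from $s$ to $s-n_0$. Then $P_{x_*}$ and $P_{g_*}$ drift in opposite directions. On the Fourier mode of frequency $\vartheta=2\pi/n$, the matrix (5.4) has the eigenvalue

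$$\frac{1-\beta\phi(g_*)}{1-\beta\phi(x_*)},\qquad\phi(x)=x\exp(\mathrm in_1\vartheta)+(1-x)\exp(-\mathrm in_0\vartheta).$$

At $\beta=1$, this expression converges as $n\to\infty$ to

$$\frac{g_*(n_0+n_1)-n_0}{x_*(n_0+n_1)-n_0}<0 .$$

Its real part is therefore negative if we first take $n$ large and then take $\beta<1$ close to $1$. ∎

Asadi and Littman [1] showed that the Boltzmann backup can have several fixed points at a fixed temperature. The mechanism here is different, since the equilibrium is unique and the iteration fails to reach it.

### 5.3 The Counterexample

**Theorem 4 (Non-convergence).** *Let $q$ be resonant. For every $\gamma$ sufficiently close to $1$, there is a finite MDP with two actions on which HPMD, started from the uniform policy, does not converge. Every policy of this MDP induces an irreducible Markov chain.*

*Proof.* Take $L$ from Lemma 8 and the ring from Lemma 10. Let $\gamma\in[0.9,1)$ satisfy

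$$\gamma^{L+1}>\beta,\qquad(1-\gamma)\operatorname{Lip}(\Phi)\le1/5 .$$

Let $B^\pm$ be blocks of depth $L$ that realize $2d_k/\gamma$, with $d_k\to1$.

*Step 1: the MDP.* For parameters $R,\epsilon$ to be chosen, Lemma 9 provides blocks $C^\pm$ of depth $L$ that realize $4R\xi_k/\gamma$. For $|z|\le R$, let $C(z)$ be the mixture of $C^+$ and $C^-$ with weights $\frac12+\frac z{2R}$ and $\frac12-\frac z{2R}$.

Fix $b\in[-R,R]^n$. At a ring state $s$, both actions have zero cost. Action $1$ enters a private copy of the equal mixture of $B^+$ and $C(b_s)$. Action $0$ enters a private copy of the equal mixture of $B^-$ and $C(0)$. Call these blocks $B_{s,1}$ and $B_{s,0}$.

On leaving $B_{s,i}$, the process moves to the ring state prescribed by $P_i$ with probability $\beta/\gamma^{L+1}$. Otherwise it moves to a uniformly random state of the whole MDP. This restart makes the chain irreducible under every policy.

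Let $W_k$ be the restriction of $t_kV^{\pi_k}$ to the ring. Then

$$t_kQ^{\pi_k}(s,i)=\gamma\chi_k(B_{s,i})+\beta(P_iW_k)(s)+c_k,$$

where the restart term $c_k$ does not depend on $(s,i)$. Moreover, $\chi_k(B_{s,0})$ does not depend on $s$, and

$$\gamma\big(\chi_k(B_{s,1})-\chi_k(B_{s,0})\big)=d_k+\xi_kb_s .$$

So, after subtracting a constant vector, $W_k$ solves (5.3) with $x=\sigma(y_k)$ and $d=d_k\mathbf 1+\xi_kb$. The vector $D$ there consists of the scaled differences of $Q$-values. By (5.1), the ring variables satisfy $y_0=0$ and

$$y_{k+1}=F_k(y_k)+(1-\gamma)\xi_kH(\sigma(y_k))\,b,\qquad F_k(y):=\gamma y+(1-\gamma)d_k\Phi(y).\tag{5.5}$$

If $\pi_k$ converges, then $H(\sigma(y_k))$ converges, and hence so does $y_k$ by (5.5), as $\xi_k\to0$. The limit is a fixed point of $\Phi$, so it equals $\mathbf 1$. It thus suffices to find $b$ with $y_k(b)\not\to\mathbf 1$.

*Step 2: different values of $b$ stay separated.* Choose $k_1\ge1$ with $|d_k|\le2$ for $k\ge k_1$. In the Euclidean norm, our choice of $\gamma$ gives

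$$|F_k(y)-F_k(y')|\ge\tfrac12|y-y'|\qquad(k\ge k_1).\tag{5.6}$$

Through (5.5), $y_{k_1}$ is a smooth function of $(b,\xi_1,\dots,\xi_{k_1-1})$. Set these $\xi_k$ to zero for the moment. The map $b\mapsto y_1$ is affine and invertible, so we can make all coordinates of $y_1$ as large as we wish. As $\Phi$ is bounded, the same then holds for $y_2,\dots,y_{k_1}$, and the derivatives $F_k'(y_k)$ for $1\le k<k_1$ are close to $\gamma I$. Hence $\partial y_{k_1}/\partial b$ is invertible at some point.

By continuity, there are a closed ball $\mathcal B$ around that point and a constant $c'>0$ such that, for all sufficiently small $\epsilon$ and all $\xi$ as in Lemma 9,

$$|y_{k_1}(b)-y_{k_1}(b')|\ge c'|b-b'|\qquad(b,b'\in\mathcal B).$$

Fix $R$ with $\mathcal B\subseteq[-R,R]^n$, and put $\delta_k=y_k(b)-y_k(b')$. By (5.5),

$$\delta_{k+1}=F_k(y_k(b))-F_k(y_k(b'))+\mathrm{err}_k,\qquad|\mathrm{err}_k|\le C\epsilon^k\big(|\delta_k|+|b-b'|\big),$$

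with $C$ independent of $\epsilon$. For small $\epsilon$, induction on $k\ge k_1$ gives

$$|\delta_k|\ge c'4^{-k}|b-b'|,\qquad|\mathrm{err}_k|\le C(1+1/c')(4\epsilon)^k|\delta_k|\le\tfrac14|\delta_k|.\tag{5.7}$$

Indeed, the first inequality implies the second, and the second together with (5.6) gives $|\delta_{k+1}|\ge|\delta_k|/4$. We now fix such an $\epsilon<1/4$ and the corresponding pulse.

*Step 3: almost every $b\in\mathcal B$ avoids the equilibrium.* This is a version of the usual stable-manifold argument, used in optimization in [7]. By Lemma 10, $J=\gamma I+(1-\gamma)\Phi'(\mathbf 1)$ has an eigenvalue of modulus greater than $1$.

Split $\mathbb R^n=Y^+\oplus Y^-$ into the $J$-invariant subspaces for eigenvalues of modulus $>1$ and $\le1$. For some $\nu>0$, there are norms with $\|Jz\|\ge(1+3\nu)\|z\|$ on $Y^+$ and $\|Jz\|\le(1+\nu)\|z\|$ on $Y^-$. Give $\mathbb R^n$ the maximum of these two norms.

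By (5.7) and $d_k\to1$, there are a closed ball $\mathcal N$ around $\mathbf 1$ and $k_2\ge k_1$ such that

$$\|\delta_{k+1}-J\delta_k\|\le\nu\|\delta_k\|\qquad\text{whenever }k\ge k_2\text{ and }y_k(b),y_k(b')\in\mathcal N .$$

For $l\ge k_2$, let $\mathcal B_l$ be the compact set of those $b\in\mathcal B$ with $y_k(b)\in\mathcal N$ for all $k\ge l$. Suppose $b,b'\in\mathcal B_l$ and $0\ne\delta_l\in Y^+$. By induction, the $Y^+$-component of $\delta_k$ remains at least as large as the $Y^-$-component, and it grows by a factor of at least $1+2\nu$ at each step. This contradicts the boundedness of $\mathcal N$.

So the compact set $y_l(\mathcal B_l)$ meets each translate of $Y^+$ in at most one point. By Fubini's theorem it has measure zero. By (5.7), the map $b\mapsto y_l(b)$ has a Lipschitz inverse on its image, so $\mathcal B_l$ has measure zero as well. Every $b\in\mathcal B$ with $y_k(b)\to\mathbf 1$ lies in some $\mathcal B_l$. Hence HPMD fails to converge for almost every $b\in\mathcal B$. ∎

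Irreducibility shows that the example also satisfies the full-support assumption made in [10]. Combining Theorems 2, 3 and 4 gives our main result.

**Theorem 5 (Classification).** *Let $q<1$, and run HPMD (1.1)–(1.2) with $v=v_q$. The following are equivalent.*

1. *The policy converges on every finite MDP, from every interior initial policy.*
2. *The policy converges on every finite MDP with two actions, from the uniform policy.*
3. *$q\neq0$, and $q$ is not an algebraic integer in $(-\infty,-1]$.*

The resonant indices are countable. They are also dense in $(-\infty,-1]$, since they include every element of $\mathbb Z[\sqrt2]$ in that range. They therefore limit what can be proved at the other indices too.

**Corollary 1.** *For every resonant $q_0$ there are an MDP and $\epsilon>0$ with the following property. For non-resonant $q$, let $k(q)$ be the first iteration from which HPMD, started from the uniform policy, stays within $\epsilon$ of its limit in the maximum norm. Then $k(q)\to\infty$ as $q\to q_0$.*

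*Proof.* Take the MDP of Theorem 4. At $q_0$ the iterates do not form a Cauchy sequence. So for some $\epsilon>0$ there are arbitrarily large $k<k'$ with $\|\pi_k-\pi_{k'}\|_\infty>2\epsilon$. By Lemma 1, each iterate is continuous in $q$. Each such inequality therefore persists for $q$ near $q_0$, where it forces $k(q)>k$. ∎

## 6 Concluding Remarks

Along the Tsallis family, three conclusions of [10] have different ranges of validity. Linear convergence of the optimality gap holds for every index. Selection of the maximal-entropy policy holds exactly for $q>0$, so the hypotheses of [10] are sharp for that conclusion. Convergence of the policy fails at the logarithmic barrier, returns on $(-1,0)$, and for $q\le-1$ fails exactly at the algebraic integers.

Our classification concerns the schedule (1.2) with exact policy evaluation. The counterexamples need a discount factor close to one, and we have neither optimized their size nor described their sets of limit points. Polynomial schedules introduce further powers of $\tau_k$ into the dual recursion, and we do not know whether they have the same resonant indices.
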